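\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Exponentially Good Subnetworks Provably Exist:\\ Pruning Trained Networks Beyond the $1/n^2$ Rate}
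\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ye2020good} proved that greedy forward selection extracts, from a two-layer network of large width $N$ trained by gradient flow, a plain average of $n$ neurons with loss $O(1/n^2)$. Later work obtained faster rates by fitting new real weights to the selected neurons. We show that much faster rates hold for the original problem, under the original assumptions. On a fixed data set of $m$ points, a deterministic algorithm with the same order of running time as greedy selection attains loss $n^{-(2-o(1))\log_2 n/m}$, and a loss exponentially small in $n$ when $\log N$ is at least of order $n$. Subnetworks with loss $(n/eN)^{cn}$ exist for all large $n\le N$. For analytic activations, nonzero labels and a bounded initial density, we determine the best possible loss when $1\ll n\ll N$: it is $\binom{N}{n}^{-(2+o(1))/m}$. These accuracies lie far below the error of the mean field approximation, so the trained neurons cannot be treated as independent. We rely instead on the fact that training contracts volume by at most a constant factor per neuron.
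\end{abstract}

\section{Introduction}

Large trained networks can often lose most of their units with little loss of accuracy \citep{han2015,frankle2019}. \citet{ye2020good} gave an explanation for two-layer networks. Their main theorem concerns a wide network trained by gradient flow whose infinite-width limit can fit small perturbations of the labels. It states that adding neurons greedily produces a subnetwork of size $n$ with loss $O(1/n^2)$. The mean field bound for training a network of size $n$ directly is only of order $1/n$.

To our knowledge, $1/n^2$ has remained the best rate for this problem. \citet{ye2020greedy} obtain exponential decay by optimizing real coefficients for the selected neurons, but their rate is again $O(1/n^2)$ when the neurons are averaged. Work on herding improves the constant or weakens the hypothesis, with the same power of $n$ \citep{harvey2014,harks2026}. Subset sum arguments give exponentially small errors, but for untrained networks with independent weights \citep{pensia2020}. This leaves the following questions.

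\medskip\noindent\textbf{The Optimal Subnetwork Problems:}
\emph{How small is the loss of the best average of $n$ neurons of a trained network? How does it depend on the width of that network? Can a rate faster than $1/n^2$ be reached efficiently?}

\medskip
We answer them by combining greedy selection with an \emph{absorber}, a reserved part of the subnetwork that can be adjusted to cancel the error left by the greedy stage.

\paragraph{A Superpolynomial Rate at the Cost of Greedy Selection}
Under the assumptions of \citet{ye2020good}, our algorithm attains loss $n^{-(2-o(1))\log_2 n/m}$ with $O(mnN)$ arithmetic operations. Here $m$ is the number of data points and $N$ is the width of the large network. A change of algorithm is necessary: a method that only adds neurons one by one cannot beat $1/n^2$, unless a single neuron already fits the data.

\paragraph{The Optimal Rate}
Under the same assumptions, subnetworks with loss $(n/eN)^{cn}$ exist. Under mild further conditions this is optimal up to the value of $c$, and for analytic activations such as $\tanh$ the best loss is $\binom Nn^{-(2+o(1))/m}$. The $1/n^2$ bound does not improve as $N$ grows, whereas these bounds measure the benefit of pruning from a larger network.

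\paragraph{Volume in Place of Independence}
Mean field theory couples the trained neurons to independent ones with an error of about $N^{-1/2}$, which is far too large for our purpose. We use that coupling only at a fixed coarse scale. All finer estimates come from one bound: the joint density of any $\nu\le cN$ trained neurons is at most $C^\nu$, after a truncation of the initial density.

\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$, $\norm{\cdot}$ for the Euclidean norm, $\ball(z,r)$ for the closed Euclidean ball and $\vol$ for Lebesgue measure. The data, the activation, the initial law and the training time are fixed. Constants $c,C,n_0$ may depend on them and on an accuracy parameter $\eta$, but never on $n$ or $N$. The values of $c,C$ may change from line to line. \emph{With high probability} means with probability at least $1-C/N$ for all sufficiently large $N$.

\section{Problem and Method}

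A neuron with parameter $\theta=(a,b)\in\R^{d-1}\times\R$ computes $\sigma(x;\theta)=b\,\sigma_+(a^\top x)$. Given neurons $\theta_1,\dots,\theta_N$, a multiset $S$ of indices defines the subnetwork $f_S=|S|^{-1}\sum_{i\in S}\sigma(\cdot\,;\theta_i)$. As in \citet{ye2020good}, repetitions are allowed, and they count towards the size $|S|$. For data $(x^{(j)},y^{(j)})_{j=1}^m$, put
\[
\psi(a)=\frac{1}{\sqrt m}\big(\sigma_+(a^\top x^{(j)})\big)_{j=1}^m,\qquad
\phi(\theta)=b\,\psi(a),\qquad
y=\frac1{\sqrt m}\big(y^{(j)}\big)_{j=1}^m .
\]
Write $\psi_i=\psi(a_i)$, $\phi_i=\phi(\theta_i)$ and $\Phi(S)=\sum_{i\in S}\phi_i$. The regression loss and the value of the subnetwork problem are
\begin{equation}\label{eq:opt}
\LL[f_S]=\frac12\Big\lVert\frac{\Phi(S)}{|S|}-y\Big\rVert^2,\qquad
\OPT_n=\min_{1\le|S|\le n}\LL[f_S].
\end{equation}
Greedy forward selection towards a target $u\in\R^m$ starts from $S_0=\emptyset$ and sets
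\begin{equation}\label{eq:greedy}
S_{j+1}=S_j\cup\{i\},\qquad\text{where $i$ minimizes }\norm{\Phi(S_j)+\phi_i-(j+1)u}.
\end{equation}
The $1/n^2$ rate expresses the fact that $\norm{\Phi(S_j)-ju}$ stays below a constant $R$.

Our method removes this constant error. We first build an absorber: a family of multisets of a common size $s<n$ whose sums are $\epsilon$-dense in some ball $\ball(z,R)$. We then take $n-s$ greedy steps towards $(ny-z)/(n-s)$. The resulting multiset $S'$ satisfies $ny-\Phi(S')\in\ball(z,R)$, so a member of the absorber completes it to a subnetwork of size $n$ with loss at most $\epsilon^2/(2n^2)$. Section~\ref{sec:algo} gives an efficient construction.

\section{Theoretical Analysis}

We prove three things about problem \eqref{eq:opt}.

\emph{i) A loss smaller than every power of $1/n$ can be reached efficiently.}

\emph{ii) The best subnetwork has loss at most $(n/eN)^{cn}$.}

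\emph{iii) This form is optimal, and for analytic activations the right constant is $c=2/m$.}

\noindent The precise statements follow, and the proofs are in the appendices.

\subsection{The Setting and the $1/n^2$ Barrier}

\begin{assumption}[\textbf{Regularity}]\label{asm:reg}
The quantities $\norm{x^{(j)}}$, $|y^{(j)}|$ and $\sup|\sigma_+|$, and the Lipschitz constants of $\sigma_+$ and $\sigma_+'$, are at most $c_1<\infty$.
\end{assumption}

\begin{assumption}[\textbf{Training}]\label{asm:train}
The initial parameters $\theta_i(0)$ are i.i.d.\ with a density $\rho_0$ of bounded support. For some $T\in[0,\infty)$ we have $\theta_i=\theta_i(T)$, where
\begin{equation}\label{eq:flow}
\dot\theta_i(t)=\mathrm D\phi(\theta_i(t))^\top e(t),\qquad e(t)=y-\frac1N\sum_{j=1}^N\phi(\theta_j(t)),
\end{equation}
and $\mathrm D\phi$ is the Jacobian of $\phi$.
\end{assumption}

This is gradient flow in the mean field scaling. The mean field particles $\bar\theta_i(t)$ start at $\theta_i(0)$ and solve \eqref{eq:flow} with $e(t)$ replaced by $\bar e(t)=y-\E\phi(\bar\theta_1(t))$. They are i.i.d., and their law $\rho_t^\infty$ is the infinite-width limit of the network \citep{mei2018,mei2019}. Let $\M=\conv\phi(\supp\rho_T^\infty)$.

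\begin{assumption}[\textbf{Over-parameterization}]\label{asm:int}
$\ball(y,\gamma^*)\subseteq\M$ for some $\gamma^*>0$. We put $\gamma=\min(1,\gamma^*)/4$.
\end{assumption}

Together these are Assumptions 1, 3, 4 and 5 of \citet{ye2020good}, the last in its geometric form. Their Theorem~3 concludes that \eqref{eq:greedy} with $u=y$ has loss $O(1/(\gamma n)^2)$ for large $N$. It also assumes a uniform lower bound $p_0$ on the mass of small balls, which is automatic. Indeed, let $\tilde\rho$ be the image of the measure $\min(\rho_0,1)\,d\theta$ under the mean field flow at time $T$. It has the same compact support as $\rho_T^\infty$, and a finite $r/2$-net of that support shows that
\begin{equation}\label{eq:p}
p(r):=\inf_{\theta\in\supp\rho_T^\infty}\tilde\rho\big(\ball(\theta,r)\big)>0\qquad\text{for all }r>0 .
\end{equation}
If $\rho_0$ is bounded, $p(r)$ is at least a constant multiple of their $p_0$ at radius $r$.

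No better analysis of \eqref{eq:greedy} can improve the power of $n$.

\begin{proposition}\label{prop:barrier}
If $|S_n|=n$ and $S_{n+1}$ is obtained by adding one neuron to $S_n$, then
\[
\max\big(\LL[f_{S_n}],\LL[f_{S_{n+1}}]\big)\ge \OPT_1/(2n+1)^2 .
\]
Under Assumptions \ref{asm:reg} and \ref{asm:train}, if $y\notin\phi(\supp\rho^\infty_T)$, then $\OPT_1\ge c$ with high probability.
\end{proposition}

\subsection{Faster Rate With an Efficient Algorithm}

\begin{theorem}[\textbf{Superpolynomial Rate}]\label{thm:alg}
Suppose Assumptions \ref{asm:reg}--\ref{asm:int} hold and fix $\eta\in(0,1/2)$. Let
\[
\Gamma=\frac{C_*\,m^3}{\gamma^3\,p(\gamma/C_*)},
\]
where $C_*$ is a sufficiently large constant depending only on $c_1,d,T,\rho_0$. With high probability, for all positive integers $k,L,n$ with
\[
2^{km}\le N^{1-\eta}\qquad\text{and}\qquad \Gamma\,kL\,2^L\le n\le N,
\]
Algorithm~\ref{alg} uses $O(mnN)$ arithmetic operations and returns a multiset $S$ of size $n$ with
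\[
\LL[f_S]\le 4^{-kL}.
\]
In particular, for all $n_0\le n\le N$, a suitable choice of $k,L$ gives
\begin{equation}\label{eq:superpoly}
\LL[f_S]\le n^{-(2-3\eta)\log_2 n/m}.
\end{equation}
\end{theorem}

Two other choices of $k,L$ are informative. With $L=1$, the loss is at most $4^{-\lfloor n/(2\Gamma)\rfloor}$ whenever $2\Gamma\le n\le 2(1-\eta)\Gamma\log_2N/m$. Thus, for a sufficiently wide network, loss $\epsilon$ requires a subnetwork of size $O(\Gamma\log(1/\epsilon))$, in place of $O(1/(\gamma\sqrt\epsilon))$. If instead $n\ge N^\alpha$ for a fixed $\alpha>0$, taking $k$ and then $L$ as large as allowed gives loss $N^{-(2-3\eta)\log_2n/m}$. For $\rho_0$ uniform on a cube, the Lipschitz property of the flow gives $p(r)\ge cr^d$ for $r\le 1$, so $\Gamma$ is polynomial in $m$ and $1/\gamma$.

\subsection{The Optimal Rate}

Without a limit on computation, exponential decay holds up to $n=N$, and it becomes faster as $N/n$ grows.

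\begin{theorem}[\textbf{Exponential Rate}]\label{thm:exist}
Under Assumptions \ref{asm:reg}--\ref{asm:int}, with high probability, for every $n_0\le n\le N$ there is a multiset $S$ of size $n$ with
\[
\LL[f_S]\le\Big(\frac{n}{eN}\Big)^{cn}.
\]
If $n\le cN$, the neurons of $S$ can be chosen distinct.
\end{theorem}

\begin{theorem}[\textbf{Optimality}]\label{thm:sharp}
Suppose Assumptions \ref{asm:reg}--\ref{asm:int} hold, $\rho_0$ is bounded and $y\ne0$.
\begin{enumerate}
\item[(a)] With high probability, $\OPT_n\ge(n/eN)^{Cn}$ for all $1\le n\le cN$.
\item[(b)] If $\sigma_+$ is real analytic, then for every $\eta>0$, with high probability, for all $n_0\le n\le cN$,
\[
\binom Nn^{-(2+\eta)/m}\le\OPT_n\le\binom Nn^{-(2-\eta)/m}.
\]
The upper bound is attained by $n$ distinct neurons.
\end{enumerate}
\end{theorem}

The exponent has a simple meaning. If $\binom Nn$ points were spread evenly over a ball in $\R^m$, the squared distance from a target to the nearest one would be about $\binom Nn^{-2/m}$. Part (b) says that the overlaps between subnetworks and the dependence created by training do not change this exponent.

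\subsection{Pruning Randomly Weighted Networks}

The three theorems allow $T=0$, so they also improve the $O(1/n^2)$ bound of \citet{ye2020good} for untrained networks. In this case the proofs of Theorems \ref{thm:alg} and \ref{thm:exist} need only that $\sigma_+$ is Lipschitz, so they cover ReLU.

\subsection{Imitating the Large Network}

\citet{ye2020greedy} compare the subnetwork with the large network rather than with the labels. For this objective and analytic activations, Assumption~\ref{asm:int} can be dropped.

\begin{corollary}\label{cor:imit}
Suppose Assumptions \ref{asm:reg} and \ref{asm:train} hold and $\sigma_+$ is real analytic. Then, for some $\gamma>0$, the conclusions of Theorems \ref{thm:alg} and \ref{thm:exist} hold for the target $u=\Phi([N])/N$, with $\LL[f_S]$ replaced by $\frac1{2m}\sum_{j=1}^m\big(f_S(x^{(j)})-f_{[N]}(x^{(j)})\big)^2$.
\end{corollary}

\subsection{Further Discussion}

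Like the theorem they improve, our results concern the training loss of sufficiently wide two-layer networks on a fixed data set. We do not quantify the required width. For Theorem~\ref{thm:alg} it is at least exponential in $m$. The constants in Theorems \ref{thm:exist} and \ref{thm:sharp} are not optimized, and the proofs give very large values of $n_0$. For small $n$ one can run \eqref{eq:greedy} as well and keep the better subnetwork. We make no claim of a practical gain on large data sets.

\section{The Algorithm}\label{sec:algo}

Let $D\ge1$ be the bound on $\norm{\phi_i}$ and $\norm{\psi_i}$ from Lemma~\ref{lem:coarse}. Put $H=2^k$, $J=kL$ and $\omega=2D\,2^{-J}$. The algorithm has two more integer parameters $q,K$, which do not depend on $n$ or $N$ and are fixed in \eqref{eq:qK}. Floors of vectors are taken coordinatewise and count as arithmetic operations.

\paragraph{Tables}
For $x\in\R^m$ with $\norm x\le 2D$, let $r_0(x)=\lfloor x/\omega\rfloor\in\Z^m$. The \emph{level-$\ell$ key} of $v\in\Z^m$ is $\lfloor v/H^{L-\ell-1}\rfloor$. For $\ell=0,\dots,L-1$, table $\ell$ stores one vector $r_\ell(\phi_i)$ for each level-$\ell$ key that occurs among $r_\ell(\phi_1),\dots,r_\ell(\phi_N)$. If $r_\ell(x)$ is defined and table $\ell$ holds a vector $v$ with the same key, we set
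\[
r_{\ell+1}(x)=r_\ell(x)-v .
\]
Otherwise $r_{\ell+1}(x)$ is undefined. Call $x$ \emph{reducible} if $r_L(x)$ is defined. By construction every $\phi_i$ is reducible.

\paragraph{Digits}
The \emph{scales} are the $J$ numbers $h=1/q,\,1/(2q),\dots,1/(2^{J-1}q)$. If $\phi_i+jh\psi_i$ is reducible for some $j\in[q]$, we take the least such $j$ and call $g=jh\psi_i$ the \emph{digit} of neuron $i$ at scale $h$. Unwinding the reduction yields multisets $P_g,Q_g$ of equal size with $\Phi(P_g)-\Phi(Q_g)\approx g$; see \eqref{eq:swap}. Exchanging $Q_g$ for $P_g$ therefore imitates a small change of the output weight of neuron $i$, although no weight is modified.

\begin{algorithm}[h]
\caption{Greedy Selection With an Absorber}\label{alg}
\begin{algorithmic}[1]
\REQUIRE trained neurons, size $n$, integers $k,L$, target $u$ (by default $u=y$).
\STATE Build the tables and find the digits at each scale.
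\STATE At each scale keep $m$ linearly independent digits such that every digit of that scale is a combination of them with coefficients in $[-2,2]$.
\STATE Let $S^\circ$ consist of $K$ copies of $P_g$ and of $Q_g$ for each kept digit $g$. Put $s=|S^\circ|$, $z=\Phi(S^\circ)$.
\STATE Take $n-s$ steps of \eqref{eq:greedy} towards $(nu-z)/(n-s)$, obtaining $S'$. Put $v=nu-z-\Phi(S')$.
\FOR{each scale, from the largest to the smallest}
\STATE Expand $v$ in the kept digits $g$ of this scale, and round the coefficients towards zero to integers $\lambda_g$. Replace $v$ by $v-\sum_g\lambda_g g$.
\ENDFOR
\RETURN $S'$ together with $K+\lambda_g$ copies of $P_g$ and $K-\lambda_g$ copies of $Q_g$ for each kept digit $g$.
\end{algorithmic}
\end{algorithm}

The main point of the analysis is that enough neurons have a digit at every scale. The neurons without one lie in a set of small volume, and that set is determined by the tables, which have only $o(N)$ bits. A union bound over all possible tables shows that such a set cannot contain many trained neurons.

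\section{Related Works}

\textbf{Greedy Pruning}
The closest work is \citet{ye2020good}, whose problem, assumptions and greedy step we keep. \citet{ye2020greedy} treat deep networks and obtain a discrepancy $O(e^{-cn})$ by line search over convex weights, and $O(1/n^2)$ with equal weights. Free convex weights change the two-layer problem substantially, since by Carath\'eodory's theorem $m+1$ neurons then give zero error. Theorem~\ref{thm:exist} and Corollary~\ref{cor:imit} show that exponential decay does not require them. \citet{wolfe2021} study how much pre-training greedy selection needs, with a rate of $O(\log n/n)$.

\medskip\noindent\textbf{Herding and the Steinitz Problem}
The bounded-error argument for \eqref{eq:greedy} comes from herding \citep{chen2010,bach2012}. \citet{harvey2014} remove the dependence on the margin by discrepancy methods, and \citet{harks2026} gives computable bounds that include boundary targets. A recent preprint determines the order of the related Euclidean Steinitz constant \citep{openai2026}. These results control all prefixes of one sequence, so Proposition~\ref{prop:barrier} limits them to a loss of order $1/n^2$.

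\medskip\noindent\textbf{Random Subset Sum and Lottery Tickets}
\citet{lueker1998} proved that subset sums of independent numbers are exponentially dense, and the first phase of our Lemma~\ref{lem:boost} adapts his argument by growth of volume. \citet{pensia2020} applied his theorem to pruning. There are multidimensional versions \citep{becchetti2022,dacunha2023} and an essentially tight scalar version for subsets of a given size \citep{natale2024}. \citet{borst2023} obtain error $e^{-\Omega(n/m)}$ with subsets of size $\Theta(n)$, for a class of independent vectors that includes the log-concave ones. Their dependence on $m$ is much better than ours. All these results start from independent vectors. Trained neurons depend on each other and on the target, and their features may lie on a low-dimensional surface.

\medskip\noindent\textbf{Differencing Algorithms}
Our tables follow the differencing method of \citet{karmarkar1982} and the bucket reduction of \citet{blum2003}. \citet{turner2020} use differencing to balance $N$ independent vectors with signs, with error $\exp(-\Omega(\log^2N/m))$. We need a prescribed target, nonnegative coefficients and dependent inputs, and our analysis does not track the distribution of the differences. The union bound over tables is an Occam's razor argument \citep{blumer1987}. Step~2 of Algorithm~\ref{alg} computes a barycentric spanner as in \citet{awerbuch2004}.

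\medskip\noindent\textbf{Absorption}
Repairing a rounded solution by a subset sum goes back at least to \citet{dyer1989}. Reserving a flexible structure in advance is the absorbing method of \citet{rodl2006}. We also use twice the pigeonhole argument on translates that underlies Poincar\'e's recurrence theorem.

\section{Conclusion}

The $1/n^2$ rate is a limitation of selecting neurons one at a time. Wide trained networks contain equally weighted subnetworks with exponentially small loss, whose exponent we determined for analytic activations, and a superpolynomial rate is available at the cost of greedy selection. It remains open whether a polynomial-time algorithm can close the gap between Theorems \ref{thm:alg} and \ref{thm:exist}, and whether similar rates hold for deep networks.

\appendix

\section{Proofs}

Throughout, $N$ is sufficiently large. A constant is \emph{basic} if it depends only on $c_1,d,T,\rho_0$. We begin with three lemmas, which are proved in Appendix~\ref{sec:tech}. The first two use only Assumptions \ref{asm:reg} and \ref{asm:train}. Write $\bar\theta_i=\bar\theta_i(T)$.

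\begin{lemma}[Coarse scale]\label{lem:coarse}
There are basic constants $B,D\ge1$ such that all $\theta_i(t)$ and $\bar\theta_i(t)$, $t\le T$, lie in $\Theta=[-B,B]^d$, and such that on $\Theta$ we have $\norm\phi,\norm\psi\le D$ and $\phi$ is $D$-Lipschitz. The law $\rho^\infty_T$ is absolutely continuous. For each fixed $r>0$, with high probability $\max_i\norm{\theta_i-\bar\theta_i}\le r$.
\end{lemma}

To handle an unbounded $\rho_0$, draw independent uniform variables $\upsilon_i\in[0,1]$ and call neuron $i$ \emph{tame} if $\upsilon_i\,\rho_0(\theta_i(0))\le1$. These marks are used only in the analysis. Note that $\PP(i\text{ is tame},\ \bar\theta_i\in\cdot\,)=\tilde\rho$. For $I\subseteq[N]$ write $\theta_I=(\theta_i)_{i\in I}$, and let $\UU$ denote the uniform probability measure on $\Theta^I$.

\begin{lemma}[Fine scale]\label{lem:density}
There are basic constants $c_0\in(0,1/2]$ and $\Lambda\ge1$ such that, for every $I\subseteq[N]$ with $|I|\le c_0N$ and every Borel set $E\subseteq\Theta^I$,
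\[
\PP(\text{all of $I$ is tame},\ \theta_I\in E)\le\Lambda^{|I|}\,\UU(E).
\]
If $\rho_0$ is bounded, then also $\PP(\theta_I\in E)\le C^{|I|}\,\UU(E)$.
\end{lemma}

For the sake of Corollary~\ref{cor:imit}, we prove Theorems \ref{thm:alg} and \ref{thm:exist} in a slightly more general form. We assume that $\ball(u_0,4\gamma)\subseteq\M$ for a deterministic $u_0$ and some $\gamma\le1/4$, and we bound $\frac12\norm{\Phi(S)/n-u}^2$ for all targets $u\in\ball(u_0,\gamma)$ on a single event. The stated theorems are the case $u=u_0=y$. Since $\norm{u_0}\le D$, every $\phi_i$ is within $3D$ of every point of $\ball(u_0,2\gamma)$.

Let $r=\gamma/(3D)$ and $p=p(r)$. Fix a finite $r$-net of $\supp\rho_T^\infty$ consisting of points of that support, and call the balls of radius $2r$ around its points \emph{landmarks}. Each point of the support is within $3r$ of all points of some landmark. Comparing support functions therefore gives
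\begin{equation}\label{eq:hull}
\conv\{\phi_i:i\in I\}\supseteq\ball(u_0,3\gamma)\quad\text{whenever $I$ has a neuron in every landmark.}
\end{equation}
Fix a partition $[N]=I_0\cup I_1\cup I_2$ with $|I_1|=|I_2|=\lfloor c_0N/2\rfloor$, so that $|I_0|\ge N/2$. Let $\mathcal E_0$ be the event that every landmark contains at least $pN/4$ tame neurons of $I_0$. It has high probability, by Hoeffding's inequality for the $\bar\theta_i$ and Lemma~\ref{lem:coarse}. Put $R=\lceil6mD^2/\gamma\rceil$, and note that $R\ge mD$.

\begin{lemma}[Greedy stage]\label{lem:greedy}
Suppose $\mathcal E_0$ holds, $u\in\ball(u_0,\gamma)$, $0\le s<n$ and $\norm{z-su}\le\gamma(n-s)$. Then $n-s$ steps of \eqref{eq:greedy} towards $(nu-z)/(n-s)$ give a multiset $S'$ with $nu-\Phi(S')\in\ball(z,R)$. If $n\le pN/4$, the same holds when each step is restricted to the unused neurons of $I_0$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:barrier}}

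If $i$ is the added neuron, then $\phi_i-y=\big(\Phi(S_{n+1})-(n+1)y\big)-\big(\Phi(S_n)-ny\big)$. Hence
\[
\sqrt{\OPT_1}\le(n+1)\sqrt{\LL[f_{S_{n+1}}]}+n\sqrt{\LL[f_{S_n}]},
\]
which gives the first claim. The second follows from Lemma~\ref{lem:coarse}, because $\phi(\supp\rho_T^\infty)$ is compact. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

Take $C_*\ge3D$, so that $\Gamma\ge C_*m^3/(\gamma^3p)$, and set
\begin{equation}\label{eq:qK}
q=\Big\lceil\frac{16e\Lambda}{c_0p}\Big\rceil,\qquad K=\Big\lceil\frac{2qRB}{\gamma}\Big\rceil .
\end{equation}
Then $q\le C/p$ and $K\le Cm/(p\gamma^2)$ with $C$ basic. The hypotheses imply $k,L\le\log_2N$.

\paragraph{Step 1: digits are differences of small multisets.}
We have $\norm{r_0(x)}_\infty\le H^L$. Two vectors with the same level-$\ell$ key differ by less than $H^{L-\ell-1}$ in each coordinate. So $\norm{r_\ell(x)}_\infty<H^{L-\ell}$ for $\ell\ge1$, and $r_L(x)=0$ for reducible $x$.

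By induction, $r_\ell(\phi_i)$ is an integer combination of $r_0(\phi_1),\dots,r_0(\phi_N)$ whose coefficients have $\ell_1$-norm at most $2^\ell$. The coefficients sum to $1$ if $\ell=0$ and to $0$ otherwise. For reducible $x$, the vector $r_0(x)$ is the sum of one entry from each table. Hence $r_0(x)=\sum_i\mu_ir_0(\phi_i)$ with $\mu\in\Z^N$, $\sum_i\mu_i=1$ and $\norm\mu_1\le2^L-1$. Undoing the rounding gives $\norm{x-\sum_i\mu_i\phi_i}_\infty\le2^L\omega$.

Apply this to $x=\phi_i+g$, where $g$ is the digit of neuron $i$ at scale $h$. Here $\norm g\le qhD\le D$, so $\norm x\le2D$ as required. Subtract $1$ from $\mu_i$, and let $P_g,Q_g$ be the multisets given by the positive and negative parts of the result. Then
\begin{equation}\label{eq:swap}
|P_g|=|Q_g|\le2^{L-1},\qquad\norm{\Phi(P_g)-\Phi(Q_g)-g}\le\sqrt m\,2^L\omega .
\end{equation}

\paragraph{Step 2: every landmark has a digit at every scale.}
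Each table has at most $(2H+1)^m$ possible keys. The entry at a key is blank or lies in $\{-H^L,\dots,H^L\}^m$. Since $H^m\le N^{1-\eta}$, the number of choices of $k$, $L$, a scale $h$ and a system of tables is at most
\[
\exp\big(CN^{1-\eta}\log^3N\big).
\]
Fix one such choice. It defines a deterministic notion of reducibility, and hence a deterministic Borel set
\[
V=\{(a,b)\in\Theta:\ b\,\psi(a)\text{ is reducible, and }(b+jh)\psi(a)\text{ is reducible for no }j\in[q]\}.
\]
The translates $V+(0,jh)$, $0\le j\le q$, are disjoint. Otherwise $V$ would contain both $(a,b)$ and $(a,b+jh)$ for some $j\in[q]$, contrary to its definition. The translates lie in $[-B,B]^{d-1}\times[-B,B+1]$, so $\UU(V)\le2/q$.

Let $\nu=\lceil c_0pN/4\rceil\le c_0N$. By Lemma~\ref{lem:density}, the probability that $V$ contains $\nu$ tame neurons is at most
\[
\binom N\nu\Big(\frac{2\Lambda}q\Big)^\nu\le\Big(\frac{8e\Lambda}{c_0pq}\Big)^\nu\le2^{-\nu}.
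\]
By a union bound, with high probability every one of the sets $V$ contains fewer than $\nu$ tame neurons. Assume this event and $\mathcal E_0$ from now on.

In particular, the bound applies to the tables that the algorithm builds. For those tables every $\phi_i$ is reducible, so a neuron without a digit at scale $h$ lies in $V$. Every landmark has at least $\nu$ tame neurons, and so it has a neuron with a digit at scale $h$.

\paragraph{Step 3: the digits span well.}
Fix a scale $h$ and a unit vector $w$. By Step 2 and \eqref{eq:hull}, some neuron $i$ with a digit satisfies $|\langle\phi_i,w\rangle|\ge3\gamma$. Since $|b_i|\le B$, its digit satisfies $|\langle g,w\rangle|\ge3\gamma h/B$. So the convex hull of the digits and their negatives contains $\ball(0,3\gamma h/B)$.

Choose $m$ digits successively, each as far as possible from the span of the previous ones. Their determinant is at least $(3\gamma h/B)^m$ in absolute value. As long as some digit has a coefficient outside $[-2,2]$ in the current basis, exchange it for the corresponding basis vector. By Cramer's rule, this more than doubles the absolute determinant. That determinant never exceeds $(qhD)^m$, so there are at most $m\log_2(qDB/\gamma)$ exchanges. This implements line 2 of the algorithm.

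It follows that each vector of norm at most $3\gamma h/B$ has coefficients in $[-2,2]$ in the kept digits. By \eqref{eq:qK}, each vector of norm at most $2qRh$ has coefficients in $[-K,K]$.

\paragraph{Step 4: the error.}
There are $mJ$ kept digits, so $s\le mJK2^L$. As $n\ge\Gamma J2^L$, a sufficiently large basic $C_*$ ensures
\begin{equation}\label{eq:nlarge}
n\ge4Ds/\gamma,\qquad n\ge4Dm^{3/2}JK2^L .
\end{equation}
The first inequality gives $s<n$ and $\norm{z-su}\le3Ds\le\gamma(n-s)$. By Lemma~\ref{lem:greedy}, the loop starts with $\norm v\le R$.

We claim that $\norm v\le2qRh$ when scale $h$ is reached. This is true for $h=1/q$. If it is true for $h$, then $|\lambda_g|\le K$ by Step 3. After the update, $v$ has coefficients in $(-1,1)$, so
\[
\norm v\le mqhD\le2qR\,(h/2),
\]
which proves the claim. All multiplicities $K\pm\lambda_g$ are therefore nonnegative. The output $S$ has size $n$, because $|P_g|=|Q_g|$.

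After the last scale, $\norm v\le2mD\,2^{-J}=m\omega$. With \eqref{eq:swap} and \eqref{eq:nlarge} we obtain
\[
\norm{\Phi(S)-nu}\le m\omega+mJK\sqrt m\,2^L\omega\le4Dm^{3/2}JK2^L\,2^{-J}\le n\,2^{-J}.
\]
So the loss is at most $4^{-kL}$. For \eqref{eq:superpoly}, take $k=\lfloor(1-\eta)\log_2n/m\rfloor$ and $L=\lfloor\log_2(n/(\Gamma\log_2^2n))\rfloor$. For large $n$ these are admissible, and $kL=(1-\eta-o(1))\log_2^2n/m$.

\paragraph{Step 5: the running time.}
Each table is an array with $(2H+1)^m\le N$ positions. Building the tables and finding all digits takes $O(mqJLN)$ operations. The bases take $O(Jm^3N\log(qDB/\gamma))$ operations. If we record the table entries used by each neuron, unwinding the $mJ$ kept digits takes $O(mJ2^L)$ operations. Since $n\ge\Gamma J2^L$, each of these costs is $O(mnN)$, and so are the costs of the greedy stage and the final loop. \qed

\subsection{Proof of Theorem \ref{thm:exist}}

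The following lemma turns a set of very small volume into an absorber. It is also used for Theorem~\ref{thm:sharp}. By the \emph{tame data} of an index set we mean the list of its tame indices together with their trained parameters.

\begin{lemma}[Boosting]\label{lem:boost}
There are constants $c_2\in(0,1)$ and $k_0$, and an event $\mathcal E_2$ of high probability, with the following property. Fix an integer $1\le\tau\le c_2N$ and $\epsilon\in[e^{-N},1]$. Let $A_0\subset\R^m$ be a finite union of closed boxes that lies in a unit cube and is determined measurably by the tame data of $I_1$. Outside an event of probability $e^{-N}$, if $\mathcal E_2$ holds and
\begin{equation}\label{eq:seed}
\vol(A_0)\ge\Big(\frac{\tau}{c_2N}\Big)^\tau,
\end{equation}
then there are $j\le2\tau+k_0$ and $z\in\R^m$ such that every point of $\ball(z,R)$ is within $\epsilon$ of $A_0+\Phi(S)$ for some set $S$ of $mj$ distinct neurons of $I_2$.
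\end{lemma}

\subsubsection{Deduction of the Theorem}

Let $\beta\le c_2/e$ be a small constant. Put $\tau=\lfloor\beta n\rfloor$, $\epsilon=(n/eN)^{\tau/m}$ and $A_0=[0,\epsilon]^m$. Then \eqref{eq:seed} holds, and $\epsilon\ge e^{-N}$ because $n\log(eN/n)\le N$. With high probability, $\mathcal E_0$ holds and the conclusion of Lemma~\ref{lem:boost} holds for all $n_0\le n\le N$.

We obtain $s\le m(2\beta n+k_0)$ and $z$ such that every point of $\ball(z,R)$ is within $2\sqrt m\,\epsilon$ of the sum of $s$ distinct features from $I_2$. Applying this to the point $z$ gives $\norm{z-su}\le3Ds+2\sqrt m$. This is at most $\gamma(n-s)$ if $\beta$ is small and $n\ge n_0$. Take $S'$ from Lemma~\ref{lem:greedy}, and add $s$ neurons of $I_2$ whose sum approximates $nu-\Phi(S')$. The loss is at most
\[
2m\epsilon^2/n^2\le\epsilon^2\le(n/eN)^{\beta n/m}.
\]
If $n\le pN/4$, we can take $S'$ to consist of distinct neurons of $I_0$. \qed

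\subsubsection{Proof of Lemma \ref{lem:boost}}

\paragraph{Good blocks.}
Split $I_2$ into disjoint blocks of $m$ indices, discarding a remainder. Since $\M$ has interior, there are $m$ points of $\supp\rho_T^\infty$ whose vectors $\psi$ are linearly independent. For some $\sigma_0>0$, the matrix of these vectors has least singular value at least $\sigma_0$, and this remains true under small perturbations of the points. Call a block \emph{good} if its neurons are tame and the matrix of its vectors $\psi_i$ has least singular value at least $\sigma_0$.

By Hoeffding's inequality and Lemma~\ref{lem:coarse}, there is a constant $c_3>0$ such that, with $M=\lceil c_3N\rceil$, the event $\mathcal E_2$ that there are at least $3M$ good blocks has high probability. On $\mathcal E_2$, let $X_1,\dots,X_{3M}$ be the feature sums of the first $3M$ good blocks. They satisfy $\norm{X_t}\le mD\le R$.

\paragraph{Traps.}
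Let $\delta\in(0,1)$ be a constant, chosen below. A \emph{trap sequence} is a sequence of Borel sets $U_t\subset\R^m$ of volume at most $\delta$, where $U_t$ is determined measurably by the tame data of $I_1$ and by $X_1,\dots,X_{t-1}$. Index $t$ is \emph{trapped} if $X_t\in U_t$. We claim that, for a suitable $\delta$, every trap sequence satisfies
\begin{equation}\label{eq:trap}
\PP\big(\mathcal E_2\text{ holds and at least $M/10$ indices are trapped}\big)\le e^{-(m+2)N}.
\end{equation}

Fix a candidate $G$ for the set of tame indices in $I_1\cup I_2$. When the tame set is $G$, the event in \eqref{eq:trap} takes the form $\{\theta_G\in E_G\}$. Under $\UU$, condition on $\theta_{G\cap I_1}$ and on $a_i$ for all $i\in G$. This determines the good blocks. The remaining $b_i$ are independent and uniform on $[-B,B]$, and each $X_t$ is a linear image of $m$ of them. So the $X_t$ are independent, with densities at most $\kappa=(2B\sigma_0)^{-m}$.

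Each index is thus trapped with conditional probability at most $\kappa\delta$ given the past. If $\kappa\delta\le1$, it follows that $\UU(E_G)\le2^{3M}(\kappa\delta)^{M/10}$. Apply Lemma~\ref{lem:density} and sum over $G$. The probability in \eqref{eq:trap} is at most $(2\Lambda)^N2^{3M}(\kappa\delta)^{M/10}$. Since $M\ge c_3N$, a small enough $\delta$ gives \eqref{eq:trap}.

We now use $X_1,\dots,X_{3M}$ in three phases of $M$ vectors each. We define at most $2+(3R/\epsilon)^m$ trap sequences. A trap is empty whenever its definition below does not apply, and in particular when \eqref{eq:seed} fails. By \eqref{eq:trap}, outside an event of probability $e^{-N}$, each of these sequences traps fewer than $M/10$ indices. We assume this, together with $\mathcal E_2$ and \eqref{eq:seed}.

\paragraph{Phase 1: growth to constant volume.}
Let $\chi=(2R+1)^{-m}$ and $c_2=\chi c_3/16$. From the first $M$ vectors form $2\tau$ consecutive batches of size $w=\lfloor M/(2\tau)\rfloor\ge M/(4\tau)$. We maintain a set $A$ contained in a unit cube, starting with $A_0$.

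For $t$ in the current batch, let $W_t$ be the union of the sets $A+X_{t'}$ over the earlier indices $t'$ of the batch. If $\vol(W_t)\le\delta/2$, set
\[
U_t=\{x:\vol((A+x)\cap W_t)\ge\vol(A)/2\}.
\]
Since $\int\vol((A+x)\cap W_t)\,dx=\vol(A)\vol(W_t)$, we have $\vol(U_t)\le\delta$.

Let $W$ be the union of $A+X_t$ over the whole batch, and suppose that fewer than half of the batch is trapped. Either $\vol(W)>\delta/2$, or each untrapped index adds at least $\vol(A)/2$ to the union. Hence $\vol(W)\ge\min(\delta/2,\,w\vol(A)/4)$.

In every case, $W$ lies in a cube of side $2R+1$, so its intersection with some unit cube has volume at least $\chi\vol(W)$. Replace $A$ by that intersection or by its translate by the first vector of the batch, whichever has larger volume. Then $\vol(A)$ never decreases.

The number of batches in which at least half of the indices are trapped is less than $(M/10)/(w/2)<\tau$. So at least $\tau$ batches either bring the volume to at least $\delta_1:=\chi\delta/2$ or multiply it by at least $\chi w/4\ge c_2N/\tau\ge1$. By \eqref{eq:seed}, the final set $F_0$ has volume at least $\delta_1$. Each of its points is a point of $A_0$ plus one vector from each batch.

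\paragraph{Phase 2: almost filling a cube.}
Let $Q=[-2R,2R]^m$, $q_1=\lceil(12R)^m/\delta\rceil$ and $\xi=\delta/(4\,q_1!\,\vol(Q))$. Choose an integer $k_0$ with
\[
\delta_1(1+\xi)^{k_0/2}>(1+2Rk_0)^m .
\]
From the next $M$ vectors form $k_0$ consecutive batches of size $\lfloor M/k_0\rfloor$. Let $F_l$ be the union of $F_{l-1}+X_t$ over batch $l$. The volumes of the $F_l$ are nondecreasing and at most $(1+2Rk_0)^m$. So at least $k_0/2$ batches are \emph{slow}, meaning that $\vol(F_l)\le(1+\xi)\vol(F_{l-1})$. Define
\[
d_l(v)=\frac{\vol((F_{l-1}+v)\setminus F_{l-1})}{\vol(F_{l-1})},\qquad V_l=\{v\in Q:d_l(v)\le\xi\}.
\]
The function $d_l$ is continuous, even and subadditive. If $X,X'$ belong to a slow batch $l$, then $F_{l-1}+X$ and $F_{l-1}+X'$ both lie in $F_l$, and so $X-X'\in V_l$.

Whenever $\vol(V_l)\le\delta$, set $U_t=X'+V_l$ for all indices $t$ of batch $l$ except the first, where $X'$ is the first vector of the batch. If every slow batch had $\vol(V_l)\le\delta$, at least $(k_0/2)(\lfloor M/k_0\rfloor-1)\ge M/10$ indices would be trapped. Hence $\vol(V_l)>\delta$ for some $l$. Take the first such $l$ and put $F=F_{l-1}$.

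Let $v\in[-4R,4R]^m$. The $q_1+1$ sets $V_l+iv/q_1!$, $0\le i\le q_1$, lie in $[-6R,6R]^m$, so two of them meet. Thus $iv/q_1!\in V_l-V_l$ for some $1\le i\le q_1$. Since $q_1!/i$ is an integer, subadditivity gives $d_l(v)\le2\,q_1!\,\xi$. By Fubini's theorem,
\begin{align*}
\int\vol((z+Q)\cap F)\,\vol((z+Q)\setminus F)\,dz
&=\vol(F)\int_Q\int_Qd_l(v'-v)\,dv\,dv'\\
&\le\frac\delta2\vol(Q)\vol(F)=\frac\delta2\int\vol((z+Q)\cap F)\,dz .
\end{align*}
So $\vol((z+Q)\setminus F)<\delta$ for some $z$. By continuity we may take the first such $z$ in a fixed enumeration of $\mathbb Q^m$.

\paragraph{Phase 3: covering a ball.}
Fix an $\epsilon$-net of $\ball(0,R)$, contained in that ball, with at most $(3R/\epsilon)^m$ points. For each point $v$ of the net, use on the last $M$ indices the constant trap
\[
U_t=z+v-\big((z+Q)\setminus F\big).
\]
Some such index $t$ is not trapped. Since $z+v-X_t\in z+Q$, this means that $z+v\in F+X_t$. So $z+v$ is a point of $A_0$ plus the sums of $j=2\tau+(l-1)+1\le2\tau+k_0$ distinct blocks. The number $j$ does not depend on $v$. \qed

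\subsection{Proof of Theorem \ref{thm:sharp}}

Here $u=u_0=y$. We use the following elementary fact. For any constants $\beta,C'>0$, if $s_0$ is large and $c$ is small, then
\begin{equation}\label{eq:elem}
\beta s\log(N/s)\ge C'(s+\log N)\qquad\text{for }s_0\le s\le cN .
\end{equation}
Indeed, half of the left side exceeds $C's$ when $c$ is small. The other half increases with $s$ in this range, and it exceeds $C'\log N$ at $s=s_0$ for large $N$.

Since $(N/n)^n\le\binom Nn\le(eN/n)^n$ and $c$ may depend on $\eta$, it suffices to prove (b) for small $\eta$, with $(N/n)^n$ in place of $\binom Nn$ and $3\eta$ in place of $\eta$. In (b), the function
\[
\Delta(a_1,\dots,a_m)=\det\big(\psi(a_1),\dots,\psi(a_m)\big)
\]
is analytic. It is not identically zero, because $\M$ has interior. We use the standard sublevel estimate for analytic functions, a consequence of the Weierstrass preparation theorem: for a nonzero real analytic function $\Delta$ on a Euclidean space and a compact box, there are $C,\alpha>0$ such that the part of the box where $|\Delta|\le\lambda$ has volume at most $C\lambda^\alpha$, for all $\lambda>0$. In particular, the zero set of $\Delta$ is null.

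\subsubsection{The Lower Bounds}

Let $n\le c_0N$ and $\epsilon\le\norm y/2$. Fix a nonempty multiset $S$ of size at most $n$ with $\nu$ distinct elements. Let $E_S$ be the event that $\norm{\Phi(S)/|S|-y}\le\epsilon$. There are at most $\binom{N+n}{n}\le(2eN/n)^n$ multisets of size at most $n$.

On $E_S$, some $i\in S$ has $\norm{\phi_i}\ge\norm y/2$, and hence $\norm{\psi_i}\ge\norm y/(2B)$. Under $\UU$, condition on the inner weights $a$, take the first $i$ with $\norm{\psi_i}\ge\norm y/(2B)$, and condition on the other output weights. Then $E_S$ confines $b_i$ to an interval of length $Cn\epsilon$. By Lemma~\ref{lem:density},
\begin{equation}\label{eq:small1}
\PP(E_S)\le C^\nu n\epsilon .
\end{equation}
Take $\epsilon=N^{-2}(n/(C'N))^n$ with $C'$ large. The probabilities \eqref{eq:small1} then sum to at most $N^{-2}$. A union bound over $n$ proves (a), because $\log N\le n\log(eN/n)$.

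For (b), let $\nu_0=m\lceil2/\alpha\rceil$ and suppose that $\nu\ge\nu_0$. Form $\lceil2/\alpha\rceil$ disjoint $m$-tuples of distinct elements of $S$, and let $\Delta_*$ be the largest value of $|\Delta|$ on them. Under $\UU$, the probability that $\Delta_*\le\lambda$ is at most $C\lambda^2$. So $1/\Delta_*$ has bounded expectation.

Condition on all inner weights and on the output weights outside the maximizing tuple. Then $\Phi(S)$ has density at most $C/\Delta_*$, since multiplicities can only increase the determinant. Lemma~\ref{lem:density} now gives $\PP(E_S)\le C^\nu(n\epsilon)^m$.

For the at most $C(Nn)^{\nu_0}$ multisets with $\nu<\nu_0$ we use \eqref{eq:small1}. Altogether,
\[
\PP(\OPT_n\le\epsilon^2/2)\le(CN/n)^n\epsilon^m+CN^{2\nu_0+1}\epsilon .
\]
Take $\epsilon=(n/N)^{(1+\eta)n/m}$. By \eqref{eq:elem}, for $n_0\le n\le cN$ the right side is at most $N^{-2}$, and $\epsilon^2/2\ge(n/N)^{(2+3\eta)n/m}$. A union bound over $n$ proves the lower bound in (b).

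\subsubsection{The Upper Bound}

Put $t=\lfloor(1-\eta)n/m\rfloor$, $s=mt$, $\epsilon=(s/N)^t\ge e^{-N}$ and $\zeta=\gamma\eta/4$. We show that the grid cells of side $\epsilon$ reached by sums of $s$ neurons of $I_1$ have total volume at least $N^{-2}C^{-s}$. Lemma~\ref{lem:boost} then needs only a few more neurons.

\paragraph{Step 1: many well-conditioned sets.}
By Carath\'eodory's theorem, $y=\sum_{l=1}^{m+1}\alpha_l\phi(\theta^l)$ for convex weights $\alpha_l$ and points $\theta^l\in\supp\rho_T^\infty$. For each $l$, the points $\theta$ of the support with $\norm{\phi(\theta)-\phi(\theta^l)}<\zeta/2$ form a set of positive Lebesgue measure, because $\rho^\infty_T$ is absolutely continuous. This set therefore contains $m$ points with $\Delta\ne0$.

Choose small balls $O_{l,1},\dots,O_{l,m}$ around these points, and $\sigma_1>0$, with two properties. First, $\norm{\phi-\phi(\theta^l)}\le\zeta/2$ on each ball. Second, any choice of one point from each of the $m$ balls is \emph{well-conditioned}, meaning that the matrix of its vectors $\psi$ has least singular value at least $\sigma_1$. By Hoeffding's inequality and Lemma~\ref{lem:coarse}, with high probability each ball contains at least $c_4N$ tame neurons of $I_1$, for a constant $c_4>0$. This event does not depend on $n$.

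Let $\mathcal F$ be the family of sets $S$ of $s$ tame neurons of $I_1$ that can be split into $t$ well-conditioned $m$-tuples and satisfy $\norm{\Phi(S)-sy}\le\zeta s$. Choose integers $t_l\ge0$ with sum $t$ and $|t_l-\alpha_lt|\le1$. Pick distinct tame neurons of $I_1$ one at a time, $t_l$ of them from each ball $O_{l,i}$. The resulting set satisfies $\norm{\Phi(S)-sy}\le\zeta s/2+m(m+1)D$, so it belongs to $\mathcal F$ for large $s$. Each set arises from at most $s!$ sequences of picks. On the above event, for $s\le c_4N/2$,
\begin{equation}\label{eq:F}
|\mathcal F|\ge\frac{(c_4N/2)^s}{s!}\ge\Big(\frac{c_4N}{2s}\Big)^s .
\end{equation}

\paragraph{Step 2: few collisions.}
Let $Z$ be the number of ordered pairs $(S,S')\in\mathcal F^2$ whose sums lie in the same cell of the grid of side $\epsilon$. Fix two $s$-subsets $S,S'$ of $I_1$ with $|S\setminus S'|=j$. Under $\UU$, condition on their inner weights. If $S$ cannot be split into well-conditioned tuples, the pair is not counted. Otherwise fix such a splitting.

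One of its $t$ tuples has at least $\ell=\lceil j/t\rceil$ members outside $S'$. The matrix of the vectors $\psi_i$ of $\ell$ such members has least singular value at least $\sigma_1$. Given the other output weights, a collision confines these $\ell$ output weights to a set of diameter $C\epsilon$. This has probability at most $(C\epsilon)^\ell\le C^m(s/N)^j$. By Lemma~\ref{lem:density} and the bound $\binom Nj(s/N)^j\le s^j/j!\le e^s$,
\[
\E Z\le\binom Ns\sum_{j=0}^s\binom sj\binom Nj\Lambda^{2s}C^m\Big(\frac sN\Big)^j\le\Big(\frac{CN}s\Big)^s .
\]
By Markov's inequality and a union bound, with high probability $Z\le N^2(CN/s)^s$ for all $n$ under consideration.

By the Cauchy--Schwarz inequality, the sums over $\mathcal F$ occupy at least $|\mathcal F|^2/Z$ cells. Each cell has volume $\epsilon^m=(s/N)^s$. By \eqref{eq:F}, the occupied cells have total volume at least $N^{-2}C^{-s}$. They lie within $\zeta s+\sqrt m$ of $sy$, so they meet at most $(Cs)^m$ cubes of the unit grid. Let $A_0$ be the intersection of the closed occupied cells with a closed cube of that grid, chosen to maximize the volume. Then $A_0$ is determined by the tame data of $I_1$, and $\vol(A_0)\ge N^{-2}C^{-s}$ with a larger $C$.

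\paragraph{Step 3: boosting and completion.}
Let $\tau=\lceil\beta s\rceil$ for a small constant $\beta$. By \eqref{eq:elem}, for $n_0\le n\le cN$,
\[
\Big(\frac\tau{c_2N}\Big)^\tau\le\Big(\frac s{c_2N}\Big)^{\beta s}\le N^{-2}C^{-s}.
\]
So with high probability Lemma~\ref{lem:boost} applies for all these $n$. It gives $j\le2\tau+k_0$ and $z$ such that every point of $\ball(z,R)$ is within $2\sqrt m\,\epsilon$ of $\Phi(S_1)+\Phi(S_2)$, for some $S_1\in\mathcal F$ and some set $S_2$ of $mj$ neurons of $I_2$. Put $s'=s+mj$. If $\beta$ is small and $n\ge n_0$, then $n-s'\ge\eta n/2$ and
\[
\norm{z-s'y}\le\zeta s+2Dmj+2\sqrt m\le\gamma\eta n/2\le\gamma(n-s').
\]
Lemma~\ref{lem:greedy} supplies a set $S'$ of $n-s'$ distinct neurons of $I_0$ with $ny-\Phi(S')\in\ball(z,R)$. With the corresponding $S_1$ and $S_2$, we obtain $n$ distinct neurons whose loss is at most
\[
2m\epsilon^2/n^2\le(n/N)^{2t}\le(n/N)^{(2-3\eta)n/m}.
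\]
This completes the proof of Theorem~\ref{thm:sharp}. \qed

\subsection{Proof of Corollary \ref{cor:imit}}

Let $W$ be the span of $\{\psi(a):a\in\R^{d-1}\}$. If $W=\{0\}$, every subnetwork has zero error, so assume otherwise. Let $u_0=\E\phi(\bar\theta_1)\in\M$. We claim that $u_0$ lies in the interior of $\M$ relative to $W$.

If not, there is a nonzero $v\in W$ with $\langle v,\phi-u_0\rangle\le0$ on $\supp\rho_T^\infty$. This function has mean zero, so it vanishes $\rho_T^\infty$-almost everywhere, and hence on a set of positive Lebesgue measure. By analyticity, $b\langle v,\psi(a)\rangle$ is constant on $\R^d$. Taking $b=0$ shows that the constant is zero. Thus $v$ is orthogonal to $W$, a contradiction.

Choose $\gamma\le1/4$ so that $\M$ contains the ball of radius $4\gamma$ around $u_0$ in $W$. Apart from Lemmas \ref{lem:coarse} and \ref{lem:density}, the proofs of Theorems \ref{thm:alg} and \ref{thm:exist} use only this inclusion and the form $\phi(a,b)=b\psi(a)$. They therefore apply in orthonormal coordinates on $W$, with $\dim W\le m$ in place of $m$. By Lemma~\ref{lem:coarse} and Hoeffding's inequality, $\Phi([N])/N\in\ball(u_0,\gamma)$ with high probability. Both proofs cover all targets in this ball simultaneously, so they cover this random target. \qed

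\section{Technical Lemmas}\label{sec:tech}

\subsection{Proof of Lemma \ref{lem:coarse}}

This is the usual propagation of chaos argument \citep{mei2018,mei2019}. By Assumption~\ref{asm:reg}, $\psi$ and its Jacobian are bounded and Lipschitz, with basic constants. Along \eqref{eq:flow},
\[
\frac{d}{dt}\norm{e}^2=-\frac2N\sum_i\norm{\mathrm D\phi(\theta_i)^\top e}^2\le0 .
\]
The same holds for $\bar e$, with the average replaced by an expectation. So $e$ and $\bar e$ are bounded by a basic constant. It follows that $|\dot b|\le C$ and $\norm{\dot a}\le C|b|$ along all trajectories, which gives $B$ and then $D$.

On $\Theta$, the Jacobian $\mathrm D\phi$ is bounded and Lipschitz. Hence two trajectories $\theta,\theta'$ driven by such residuals $e,e'$ satisfy
\begin{equation}\label{eq:stab}
\norm{\dot\theta-\dot\theta'}\le C\norm{\theta-\theta'}+C\norm{e-e'}
\end{equation}
with $C$ basic. Taking $e=e'=\bar e$ and applying Gr\"onwall's inequality in both directions of time shows that the mean field flow is bi-Lipschitz on $\supp\rho_0$. So $\rho_T^\infty$ is absolutely continuous.

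Let $Y(t)=N^{-1}\sum_i\phi(\bar\theta_i(t))-\E\phi(\bar\theta_1(t))$. Then
\[
\norm{e(t)-\bar e(t)}\le D\max_i\norm{\theta_i(t)-\bar\theta_i(t)}+\norm{Y(t)}.
\]
By \eqref{eq:stab} and Gr\"onwall's inequality, $\max_i\norm{\theta_i-\bar\theta_i}\le C\sup_{t\le T}\norm{Y(t)}$. The function $Y$ is Lipschitz in $t$, with a deterministic constant independent of $N$. Hoeffding's inequality at finitely many times shows that its supremum exceeds any fixed positive number with exponentially small probability. \qed

\subsection{Proof of Lemma \ref{lem:density}}

Consider two solutions $(\theta_i(t))_i$ and $(\theta_i'(t))_i$ of \eqref{eq:flow} with initial values in $\supp\rho_0$. Put $\delta_i(t)=\norm{\theta_i(t)-\theta'_i(t)}$ and $\Sigma(t)=\sum_{i=1}^N\delta_i(t)$. The two residuals differ by at most $D\Sigma/N$, so \eqref{eq:stab} gives, for almost every $t$,
\[
|\dot\delta_i|\le C\delta_i+C\Sigma/N .
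\]
Summing over $i$ and applying Gr\"onwall's inequality gives $\Sigma(t)\le C\Sigma(0)$ on $[0,T]$. Now apply Gr\"onwall's inequality to each $\delta_i$ backwards in time. For a basic constant $C_1\ge1$,
\[
\delta_i(0)\le C_1\delta_i(T)+C_1\Sigma(0)/N .
\]
Set $c_0=1/(2C_1)$. Suppose that $|I|\le c_0N$ and that the two initial conditions agree outside $I$. Summing the last inequality over $I$ yields $\Sigma(0)\le C_1\sum_{i\in I}\delta_i(T)+\Sigma(0)/2$, that is,
\[
\sum_{i\in I}\delta_i(0)\le2C_1\sum_{i\in I}\delta_i(T).
\]

Condition on the initial values outside $I$. We have shown that the map $\theta_I(0)\mapsto\theta_I(T)$ is injective on $(\supp\rho_0)^I$, and that its inverse is $2C_1$-Lipschitz for the norm $\sum_{i\in I}\norm{\theta_i}$. Lebesgue measure on $\R^{d|I|}$ is a multiple of the Hausdorff measure of this norm. So the preimage of $E$ has volume at most
\[
(2C_1)^{d|I|}\vol(E)=(4BC_1)^{d|I|}\,\UU(E).
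\]
On the event that all of $I$ is tame, $\theta_I(0)$ has the sub-probability density $\prod_{i\in I}\min(\rho_0(\theta_i(0)),1)\le1$. This proves the first claim with $\Lambda=(4BC_1)^d$. For the second, bound the full density of $\theta_I(0)$ by $(\sup\rho_0)^{|I|}$. \qed

\subsection{Proof of Lemma \ref{lem:greedy}}

This is the herding argument of \citet{chen2010} and \citet{ye2020good}. Let $u'=(nu-z)/(n-s)$. Then $\norm{u'-u}=\norm{su-z}/(n-s)\le\gamma$, so $\ball(u',\gamma)\subseteq\ball(u_0,3\gamma)$. Put $w_j=\Phi(S_j)-ju'$.

At each step, every landmark contains an available neuron. In the restricted case this holds because fewer than $n\le pN/4$ neurons have been used. By \eqref{eq:hull}, some available $i$ satisfies $\langle w_j,\phi_i-u'\rangle\le-\gamma\norm{w_j}$. The greedy choice is at least as good, so
\[
\norm{w_{j+1}}^2\le\norm{w_j}^2-2\gamma\norm{w_j}+9D^2 .
\]
Thus the norm does not increase when $\norm{w_j}\ge9D^2/(2\gamma)$, and it never increases by more than $3D$ in one step. Since $w_0=0$, we have $\norm{w_j}\le9D^2/(2\gamma)+3D\le R$ for all $j\le n-s$. Finally, $w_{n-s}=\Phi(S')-(nu-z)$. \qed

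\end{document}
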